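# Constant Overrelaxation of Newton's Method at Singular Solutions: The 4/3 Barrier for Smooth and Semismooth Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Newton's method with a constant step length $\alpha\in(1,2)$ near a singular, 2-regular solution $x^*$ of $F(x)=0$. The usual analysis requires $\alpha<4/3$. Suppose that $F''$ is Lipschitz continuous, the null space of $F'(x^*)$ is a line, and an associated quadratic form has rank at least two. We prove that for every $\alpha\in(1,2)$ the iterates converge, with R-linear rate $\max(1-\alpha/2,\alpha-1)$, from a set of density one at $x^*$. For $\alpha\ge4/3$ this set may contain no starlike domain, and we determine exactly when it contains one. Unlike the theory for unit and alternating steps, the result does not extend to strongly semismooth Jacobians. For each $\alpha\in[4/3,2)$ we construct a perturbation of $(u^2-v^2,v)$ in that class, vanishing to infinite order at the solution, that turns almost-everywhere convergence into almost-everywhere breakdown. Quadratic examples show that the restriction on the null space cannot be dropped. We also treat a class of complementarity problems with one degenerate index.

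**Keywords** Newton's Method · Singular Solutions · Overrelaxation · Semismooth Functions · Boole Transformation

**Mathematics Subject Classification** 65H10 · 90C33 · 37E05

## 1 Introduction

Let $x^*$ be a zero of $F:\mathbb R^n\to\mathbb R^n$ at which $N:=\ker F'(x^*)$ is nontrivial. Under a 2-regularity condition, Newton's method converges to $x^*$ with rate $1/2$ from a starlike domain. Griewank [5] proved this when $F''$ is Lipschitz continuous. Oberlin and Wright [12] showed that strong semismoothness of $F'$ suffices, and that lengthening every second step then gives an arbitrarily fast linear rate.

Our subject is the simpler iteration in which all steps are lengthened:

$$x_{k+1}=x_k-\alpha F'(x_k)^{-1}F(x_k),\qquad 1<\alpha<2. \tag{1}$$

Near $N$, a step multiplies the error along $N$ by about $1-\alpha/2$ and the transverse error by about $1-\alpha$. The first factor dominates only if $\alpha<4/3$. Accordingly, it is stated without proof in [12, Section 5] that a convergence guarantee requires $\alpha<4/3$, which limits the rate to $1/3$. We determine in what sense this barrier is real.

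In the first part of the paper (Section 4), we show that it is not a barrier to convergence at generic smooth singularities with $\dim N=1$. For $\alpha\ge4/3$ the direction of the error may move chaotically and return repeatedly to the vicinity of the singular set of $F'$. Nevertheless, the fraction of starting points that fail tends to zero near $x^*$. The best constant step length is exactly $4/3$, and it attains the rate $1/3$.

The second part contains the negative results. Under the assumptions of [12], even with $\dim N=1$, each $\alpha\in[4/3,2)$ can fail from almost every starting point (Section 5). The example agrees to infinite order at $x^*$ with a quadratic system on which (1) converges almost everywhere. Thus the smooth and semismooth theories, which agree for the methods of [12], differ for (1). When $\dim N>1$, no $\alpha\in(1,2)$ guarantees convergence from a set of density one, even for quadratic equations (Section 6).

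Section 7 applies the positive result to complementarity problems. Sections 2 and 3 give definitions and review earlier work.

## 2 Definitions and Properties

We take $x^*=0$ except in Section 7, and write

$$\lambda:=\alpha-1,\qquad \mu:=1-\alpha/2,\qquad \kappa:=\mu/\lambda .$$

Then $\lambda+2\mu=1$ and $\alpha/\lambda=2(1+\kappa)$. We have $\kappa\le1$ if and only if $\alpha\ge4/3$. Lebesgue measure is denoted by $|\cdot|$.

### 2.1 Domains of Convergence

The iteration *breaks down* if it reaches a point other than $x^*$ at which $F'$ is singular. It *converges* if it does not break down and $x_k\to x^*$. Its *rate* is $\lim\|x_k-x^*\|^{1/k}$.

A set has *density one* if the fraction of the ball $\|x\|<r$ that it occupies tends to $1$ as $r\downarrow0$. A *starlike domain* is a nonempty open set $\mathcal R$ with $r\mathcal R\subset\mathcal R$ for $0<r<1$. It is *directionally dense* if it meets almost every ray from the origin, in which case it has density one.

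We call $\xi\neq0$ *admissible* if it has an open neighborhood $U$ such that, for all small $r>0$, (1) converges with rate $\max(\lambda,\mu)$ from every point of $rU$. The admissible points form an open cone. If this cone is nonempty, the union of the sets $rU$ is a starlike domain of convergence that meets every ray of the cone.

### 2.2 Smoothness and 2-regularity

The Jacobian $F'$ is *strongly semismooth* at $0$ if it is Lipschitz continuous and directionally differentiable near $0$, and

$$(F')'(x;x)-(F')'(0;x)=O(\|x\|^2).$$

Let $P_*$ be the orthogonal projection onto $N_*:=\ker F'(0)^T$. A direction $d$ is *2-regular* if $P_*(F')'(0;d)$ maps $N$ bijectively onto $N_*$. The standing hypothesis of [12] is the following.

**Assumption 1** *$F'$ is strongly semismooth at the singular solution $x^*$, and some $d\in N$ is 2-regular.*

The iteration (1) is invariant under nonsingular linear changes of variables and of equations. We may therefore write $x=(u,v)$ with $F'(0)(u,v)=(0,v)$. For reference we record the usual cone argument.

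**Proposition 1** *If Assumption 1 holds and $1<\alpha<4/3$, then every 2-regular $d\in N$ is admissible.*

*Proof* By [12, (143)–(144)], for small $x$ with direction near $d$, the matrix $F'(x)$ is nonsingular and

$$F'(x)^{-1}F(x)=\big(\tfrac12u+O(\|v\|+\|x\|^2),\ v+O(\|x\|^2)\big).$$

Put $x_k=r\mu^k(U_k,V_k)$. While $(U_k,V_k)$ stays in a small fixed ball about $d$, we have

$$U_{k+1}=U_k+O(\|V_k\|+r\mu^k),\qquad V_{k+1}=-\kappa^{-1}V_k+O(r\mu^k).$$

Since $\kappa>1$, the total movement is $O(\|V_0\|+r)$. If $(U_0,V_0)$ is near $d$ and $r$ is small, the sequence therefore stays in the ball, and the rate is $\mu$. ∎

## 3 Prior Work

*Starlike domains.* For Lipschitz $F''$, the domain of Griewank [5] is directionally dense. The domains of [12], for unit and for alternating steps, exclude the same directions as Griewank's in that case. Izmailov, Kurennoy, and Solodov [9] treat perturbed Newton methods, and Fischer, Izmailov, and Jelitte [4] do so for strongly semismooth Jacobians. These analyses confine the iterates to a cone about a 2-regular direction in $N$. In the main case of Section 4, no starlike domain of convergence need exist.

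*Acceleration.* Step length modifications at singular points are studied by Griewank [6,7] and by Kelley and Suresh [10]; we claim no novelty for the idea of Proposition 1. Dallas and Pollock [3] analyze Anderson acceleration. Constant relaxation is well studied for scalar equations (see Pal [13]), but these have no transverse error. We know of no earlier theorem giving convergence of (1) from a set of density one when $\alpha\ge4/3$ and $F'(x^*)$ is singular but nonzero.

*Chaotic iterations.* Griewank and Osborne [8] found chaotic behavior of Newton's method at *irregular* singularities. Here it arises at regular ones, through the generalized Boole transformation. The invariant measures of that map are classical; see Adler and Weiss [2], Letac [11], and Aaronson [1]. Our task is to carry the resulting measure estimates over to the true iteration, and to show that strong semismoothness does not permit this.

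## 4 Convergence at a Simple Singularity

**Assumption 2** *$F''$ is Lipschitz continuous near $x^*$, $\dim N=1$, and the nonzero vectors of $N$ are 2-regular. The quadratic form $Q(d):=\frac12e^TF''(x^*)(d,d)$ has rank at least two, where $e$ spans $N_*$ and its sign is chosen so that $Q$ is positive on $N\setminus\{0\}$.*

For $n\ge2$, the rank condition holds for an open dense set of forms $Q$.

**Theorem 1** *Suppose that Assumption 2 holds and $1<\alpha<2$.*

*(a) The iteration (1) converges with rate $\max(1-\alpha/2,\ \alpha-1)$ from a set of density one.*

*(b) If $\alpha<4/3$, this set can be taken to be a directionally dense starlike domain.*

*(c) If $\alpha\ge4/3$, a starlike domain of convergence exists if and only if $Q$ has at least two positive eigenvalues. A directionally dense one exists if and only if $Q$ is positive semidefinite.*

The rate in (a) is smallest at $\alpha=4/3$, where it equals $1/3$. The proof occupies the rest of this section.

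### 4.1 Preliminaries

After scaling the first equation and completing the square in $Q$, we have $u\in\mathbb R$, $v\in\mathbb R^{n-1}$, and

$$F_1(x)=u^2+q(v)+O(\|x\|^3),\qquad F_2(x)=v+O(\|x\|^2), \tag{2}$$

where $q$ is a nonzero quadratic form. Define

$$F^\rho(\xi):=\big(\rho^{-2}F_1(\rho\xi),\ \rho^{-1}F_2(\rho\xi)\big),\qquad F^0(u,v):=(u^2+q(v),\ v).$$

By Lipschitz continuity of $F''$, for $L\ge1$ and $\rho L$ small,

$$\|F^\rho-F^0\|_{C^2(\|\xi\|\le L)}\le C\rho L^3. \tag{3}$$

Let $T_\rho$ be the map (1) for $F^\rho$. A step for $F$ takes $\rho\xi$ to $\rho T_\rho(\xi)$. As $\rho\downarrow0$, $T_\rho$ converges locally uniformly on $\{u\ne0\}$ to

$$T_0(u,v)=\Big(\mu u+\frac{\alpha\,q(v)}{2u},\ -\lambda v\Big).$$

Given $r>0$, we introduce coordinates $(y_k,w_k)$ by

$$x_k=r\lambda^k\Big(y_k\sqrt{|q(w_k)|},\ (-1)^kw_k\Big). \tag{4}$$

In these coordinates $T_0$ becomes

$$\Phi(y,w):=(b_\pm(y),w),\qquad b_\pm(y):=\kappa y\pm\frac{1+\kappa}{y},$$

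where the sign is that of $q(w)$. Let $\Phi_k$ denote the true map $(y_k,w_k)\mapsto(y_{k+1},w_{k+1})$.

**Lemma 1** *Let $W$ be a closed ball on which $q\neq0$. There is a constant $p$ such that, if $L\ge2$ and $r\lambda^kL^p\le1$, then $\Phi_k$ is defined on $\{1/L\le|y|\le L\}\times W$, and on this set*

$$\|\Phi_k-\Phi\|_{C^1}\le r\lambda^kL^p .$$

*Proof* Put $\rho=r\lambda^k$. At the corresponding points $\xi=x_k/\rho$, both $\|\xi\|$ and $\|(F^0)'(\xi)^{-1}\|$ are bounded by powers of $L$. (Constants can be absorbed because $L\ge2$.) If $\rho$ is below a suitable negative power of $L$, then (3) shows that $(F^\rho)'(\xi)$ is invertible. Its inverse differs from $(F^0)'(\xi)^{-1}$ by at most $\rho$ times a power of $L$.

Now $T_\rho$ and $T_\rho'$ are polynomials in $\xi$, $F^\rho$, $(F^\rho)''$, and $((F^\rho)')^{-1}$. Hence $T_\rho-T_0$ satisfies a $C^1$ bound of the same form. The change of coordinates $(y,w)\mapsto(y\sqrt{|q(w)|},\pm w)$ and its inverse have first and second derivatives of size $O(1+|y|)$ for $w$ near $W$. The claim follows by increasing $p$. ∎

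The map $b_-$ is the generalized Boole transformation. We need the following standard properties, which are proved in Appendix A for completeness.

**Lemma 2** *Let $Z$ be the countable set of points whose $b_-$-orbit reaches $0$.*

*(i) If $\kappa>1$, then $|b_-^k(y)|\to\infty$ for almost every $y$.*

*(ii) If $\kappa\le1$, then $b_-$ preserves the measure $dy/\omega(y)$, where $\omega(y):=(1-\kappa)y^2+1+\kappa$.*

*(iii) If $\kappa\le1$, then $Z$ is dense in $\mathbb R$.*

### 4.2 The Case $\alpha<4/3$

We have $|b_+(y)|\ge\kappa|y|$. Together with Lemma 2(i), this shows that for almost every $\xi$ the orbit $T_0^k(\xi)$ is defined and its angle with $N$ tends to zero. By Proposition 1, it reaches an admissible point. Local uniform convergence of $T_\rho$ shows that $\xi$ is admissible whenever $T_0(\xi)$ is. Hence almost every point is admissible, which proves (b), and (a) for $\alpha<4/3$.

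From now on we assume $\kappa\le1$.

### 4.3 Orbits That Approach the Singular Set Slowly

Fix $W$ as in Lemma 1, and let $W_0$ be the concentric ball of half the radius. For $\Lambda\ge\max(2,1/\kappa)$, set

$$\delta_k:=\frac1{\Lambda(k+1)^2},\qquad L_k:=\Lambda(k+1)^3,\qquad \varepsilon_k:=r\lambda^kL_k^p,$$

and $G_k:=\{\delta_k\le|y|\le L_k\}\times W$. For fixed $\Lambda$,

$$\sum_k\varepsilon_kL_k^2\to0\quad\text{as }r\downarrow0. \tag{5}$$

**Lemma 3** *For small $r$ the following holds. Suppose that $|y_0|\le\Lambda$, $w_0\in W_0$, and $|y_j|\ge\delta_j$ for $j<k$. Then $(y_j,w_j)\in G_j$ for $j<k$, $|y_k|\le L_k$, and $w_k\in W$. If $|y_j|\ge\delta_j$ for all $j$, then (1) converges with rate $\lambda$.*

*Proof* We use induction and Lemma 1. The total movement of $w_j$ is at most $\sum\varepsilon_j$, which is small by (5). Also

$$|y_{j+1}|\le|y_j|+2/\delta_j+1\le L_j+3\Lambda(j+1)^2\le L_{j+1}.$$

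Since $0\notin W$, (4) gives $c\,r\lambda^k\le\|x_k\|\le Cr\lambda^kL_k$ with $c>0$. ∎

Suppose that $q>0$ on $W$. Then $|b_+(y)|\ge2\kappa$ for all $y\neq0$. For small $r$, every step from $G_j$ thus gives $|y_{j+1}|\ge\kappa\ge\delta_{j+1}$. So Lemma 3 yields convergence whenever $1/\Lambda\le|y_0|\le\Lambda$ and $w_0\in W_0$. We conclude that

$$\text{every }(u,v)\text{ with }u\ne0\text{ and }q(v)>0\text{ is admissible.} \tag{6}$$

### 4.4 The Measure Estimate

Now suppose that $q<0$ on $W$, and let $d\nu:=dy\,dw/\omega(y)$. We claim that, for small $r$ and every Borel set $S$,

$$\nu\big(G_k\cap\Phi_k^{-1}(S)\big)\le(1+C\varepsilon_kL_k^2)\,\nu(S). \tag{7}$$

The map $\Phi(y,w)=(b_-(y),w)$ takes each of the half-spaces $\{\pm y>0\}$ diffeomorphically onto $\mathbb R^n$. The two inverses $\Phi_\pm^{-1}$ are given by

$$t\mapsto\frac{t\pm\sqrt{t^2+4\kappa(1+\kappa)}}{2\kappa}$$

in the first coordinate, so they have bounded first and second derivatives.

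Define $\Gamma:=\Phi_\pm^{-1}\circ\Phi_k$ on $G_k\cap\{\pm y>0\}$. Since $\|\Phi'\|\le3L_k^2$ on $G_k$, Lemma 1 gives

$$\|\Gamma-\mathrm{id}\|_{C^1}\le C\varepsilon_kL_k^2 .$$

Each half of $G_k$ is convex, so $\Gamma$ is injective on it. The two images lie in opposite half-spaces, so $\Gamma$ is injective on $G_k$. Because $\log\omega$ is Lipschitz continuous, the change of variables formula yields

$$\nu(A)\le(1+C\varepsilon_kL_k^2)\,\nu(\Gamma(A))\qquad\text{for Borel }A\subset G_k .$$

For $A=G_k\cap\Phi_k^{-1}(S)$ we have $\Gamma(A)\subset\Phi^{-1}(S)$, and $\nu(\Phi^{-1}(S))=\nu(S)$ by Lemma 2(ii). This proves (7).

By (5), the product of the factors in (7) is at most $2$ for small $r$. Fix a box $\mathcal B:=\{|y|\le Y\}\times W_0$ and take $\Lambda\ge Y$. Consider the points of $\mathcal B$ for which the inequality $|y_j|\ge\delta_j$ first fails at $j=k$. By Lemma 3 and $k$ applications of (7), they have $\nu$-measure at most

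$$2\nu(\{|y|<\delta_k\}\times W)\le4\delta_k|W|.$$

Summing over $k$, we obtain convergence with rate $\lambda$ outside a subset of $\mathcal B$ of $\nu$-measure at most $8|W|/\Lambda$. On $\mathcal B$, the measure $\nu$ is comparable to Lebesgue measure in $\xi=x_0/r$, with constants independent of $\Lambda$ and $r$. Since $\Lambda$ is arbitrary, the measure of the exceptional $\xi$ in the box tends to zero with $r$.

By this and (6), almost every point of the unit ball has a neighborhood in which the measure of the exceptional $\xi$ tends to zero. Finitely many such neighborhoods cover all but an arbitrarily small part of the ball. This proves (a).

### 4.5 The Excluded Directions

Suppose that a starlike domain $\mathcal R$ contains a point with $q(v)<0$. By Lemma 2(iii), it contains a point with $q(v)<0$ whose coordinate $y=u/\sqrt{|q(v)|}$ satisfies $b_-^k(y)=0$ for some $k$.

Take a short segment in $\mathcal R$ centered at this point and parallel to $N$. On it, the first component of $T_0^j$ is nonzero for $j<k$, and that of $T_0^k$ changes sign. As $r\downarrow0$, we have $T_r^k\to T_0^k$ uniformly on the segment, and $\det(F^r)'\to2u$ locally uniformly.

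For small $r$, the intermediate value theorem therefore gives a point $\xi$ of the segment with $\det(F^r)'(T_r^k(\xi))=0$. The $v$-component of $T_r^k(\xi)$ is nonzero. Hence the iteration breaks down from $r\xi\in\mathcal R$.

Every starlike domain of convergence thus lies in $\{q(v)\ge0\}$. Since $\{q(v)=0\}$ is a null set, this fact and (6) prove (c). ∎

## 5 Failure under Strong Semismoothness

The estimate (7) uses the derivative of the iteration map, whereas the proofs in [12] use only its values. The next result shows that this difference is essential.

**Theorem 2** *For each $\alpha\in[4/3,2)$ there is a twice differentiable map*

$$F(u,v)=\big(u^2-v^2+h(u,v),\ v\big)$$

*of $\mathbb R^2$ with the following properties.*

*(a) $F'$ is globally Lipschitz continuous and strongly semismooth at $0$. Both $h$ and $\nabla h$ are $O(\|x\|^M)$ for every $M$.*

*(b) From almost every $x_0\in\mathbb R^2$, the iteration (1) reaches, in finitely many steps, a point at which the Newton equation has no solution.*

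This map satisfies Assumption 1. Its excluded directions in the sense of [12, (35)] lie on the lines $u=0$ and $u=\pm v$, so both methods of [12] converge from directionally dense starlike domains. When $h=0$, the iteration (1) converges from almost every point, by Theorem 1 and homogeneity of $T_0$.

The construction makes the map $y_k\mapsto y_{k+1}$ constant on many short intervals, with values in the dense set $Z$. Randomly placed intervals then catch almost every orbit.

### 5.1 Definitions

Write $b:=b_-$, $\tau:=\alpha/\lambda$, $P(y):=y^2-1$, and $y:=u/|v|$. Every step gives $v^+=-\lambda v$. Where $F_1=v^2R(y)$, direct calculation gives

$$y^+=-y+\tau R(y)/R'(y). \tag{8}$$

For $R=P$ this equals $b(y)$. For $z\notin\{0,\pm1\}$ we have $z+b(z)=\tau P(z)/P'(z)\neq0$, and for $y$ near $z$ we define

$$R_z(y):=P(z)\left(\frac{y+b(z)}{z+b(z)}\right)^{\tau}.$$

The functions $R_z$ and $P$ have the same value and derivative at $z$. For $R=R_z$, the right-hand side of (8) is the constant $b(z)$.

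For a small $\delta>0$, depending only on $\kappa$, let

$$K:=\{y:\ \delta\le|y|\le1/\delta,\ \ \big||y|-1\big|\ge\delta\}.$$

Let $\chi$ be an even $C^2$ function that equals $1$ on $[0,1]$, is a polynomial on $[1,2]$, and vanishes on $[2,\infty)$.

For $j\ge0$, *shell $j$* is the set $\lambda^{j+1}<|v|<\lambda^j$. Choose smooth functions $\theta_j$ with values in $[0,1]$ and compact support in $(\lambda^{j+1},\lambda^j)$, such that for each $t\in(\lambda,1)$ we have $\theta_j=1$ near $\lambda^jt$ for all large $j$. Put $\Theta_j:=\max(1,\|\theta_j'\|_\infty,\|\theta_j''\|_\infty)$.

### 5.2 The Construction

The function $h$ depends on labels $a_j\in\{0,\dots,5\}$, to be chosen in Section 5.5. Starting with $E_0:=\{0\}$, we construct numbers $\ell_j>0$ and finite sets $E_j\subset Z$ that do not depend on the labels.

Given $E_j$ and $\ell_j$, use Lemma 2(iii) to choose $z_{ji}\in Z$ with $|z_{ji}-i\ell_j|\le\ell_j/2$ for each integer $i$. Let $I_j$ be the finite set of $i$ for which

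$$\operatorname{dist}(z_{ji},K)\le\ell_j\quad\text{and}\quad\operatorname{dist}(z_{ji},E_j)>2\ell_j .$$

Let $E_{j+1}$ be the union of $E_j$ and the finite $b$-orbits of the points $z_{ji}$, $i\in I_j$. Define

$$H_j(y):=\sum_{i\in I_j,\ i\equiv a_j\ (\mathrm{mod}\ 6)}\chi\Big(\frac{y-z_{ji}}{\ell_j}\Big)\big(R_{z_{ji}}(y)-P(y)\big),$$

$$h(u,v):=\sum_{j\ge0}\theta_j(|v|)\,v^2H_j(u/|v|),\qquad h(u,0):=0 .$$

The terms of $H_j$ have disjoint supports, and $H_j$ vanishes near $E_j$. For small $\ell_j$ we have, with constants independent of $j$,

$$H_j=O(\ell_j^2),\qquad H_j'=O(\ell_j),\qquad H_j''=O(1). \tag{9}$$

We choose $\ell_j$ so small that (9) and the following two conditions hold.

**(C1)** $3\ell_j<\delta/2$, $\ \|H_j'\|_\infty\le\delta/2$, and $\ell_j\Theta_j\le\lambda^{j^2}$.

**(C2)** $|D_j|\le2^{-j}$. Here $D_j$ is the set of $x_0$ with $\|x_0\|\le j$ whose orbit, for some choice of $a_0,\dots,a_{j-1}$, reaches shell $j$ at a point with $0<\operatorname{dist}(y,E_j)\le3\ell_j$.

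Condition (C2) can be met because the orbit up to its arrival in shell $j$ depends only on earlier choices. There are finitely many choices of earlier labels, so $D_j$ decreases to the empty set as $\ell_j\downarrow0$.

### 5.3 Smoothness

The support of $h$ lies in a cone $|u|\le C|v|$, and $h$ is $C^2$ away from the origin. In shell $j$, with $v>0$ and $g(v):=\theta_j(v)v^2$,

$$h_u=\frac{g(v)}vH_j'(y),\qquad h_v=g'(v)H_j(y)-\frac{g(v)}v\,yH_j'(y).$$

The case $v<0$ is symmetric. By (9), $h$ and $\nabla h$ are $O(\ell_j\Theta_j)$, and $\nabla^2h=O(1+\ell_j\Theta_j)$.

Since $y$ is constant along rays, radial differentiation of $\nabla h$ does not produce $H_j''$. Hence $\nabla^2h(x)\,x=O(\ell_j\Theta_j)$ as well.

By (C1), $\nabla^2h$ is bounded, and $h$, $\nabla h$, and $\nabla^2h(x)\,x$ are $O(\|x\|^M)$ for every $M$. In particular, $\nabla h$ has derivative zero at the origin. This proves (a) for every choice of labels.

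### 5.4 Properties of the Orbits

In shell $j$ we have $\partial_uF_1=|v|(2y+\theta_jH_j')$. By (C1), $F'$ is singular only on the line $u=0$. At $(0,v)$ with $v\ne0$, the Newton equation requires both $\Delta v=-v/2$ and $\Delta v=-v$, so it has no solution. Elsewhere in shell $j$, the step is

$$y^+=-y+\tau\,\frac{P+(\theta_j+|v|\theta_j')H_j}{P'+\theta_jH_j'}. \tag{10}$$

We discard the null set of starting points for which $|v_0|$ is zero or an integer power of $\lambda$. Every remaining orbit that does not break down visits all sufficiently late shells, once each and in order. We call such an orbit *infinite*. We need three facts.

*(F1) An orbit that has $y\in E_j$ in shell $j$ breaks down.* Indeed, $H_{j'}$ vanishes near $E_j$ for all $j'\ge j$. The orbit thus follows $b$ inside $E_j$ until it reaches $y=0$.

*(F2) The starting points of infinite orbits that meet $y=\pm1$ form a null set.* For fixed $v$, the map (10) is piecewise analytic in $y$, and it equals $b$ off the support of $H_j$. Consider the pieces belonging to one term of $H_j$. On a piece $\ell_j\le|y-z_{ji}|\le2\ell_j$ the map is nonconstant, because its derivative at the outer endpoint is $b'>0$. On the piece $|y-z_{ji}|\le\ell_j$ it is either nonconstant or equal to its value $b(z_{ji})\in E_{j+1}$ at the center.

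Thus every point outside $E_{j+1}$ has countably many preimages. By (F1), for each $v_0$ only countably many $u_0$ give an infinite orbit that meets $\pm1$.

*(F3) An infinite orbit that never meets $y=\pm1$ has $y_k\in K$ infinitely often.* By (10) and (C1), the error $y_{k+1}-b(y_k)$ tends to zero, and it vanishes when $\operatorname{dist}(y_k,K)\ge\delta/2$. Let $k$ be large and $y_k\notin K$. For small $\delta$ there are three cases.

- Suppose that $0<\big||y_k|-1\big|<\delta$. We have $b(\pm1)=\mp1$ and $b'(\pm1)=1+2\kappa$. The distance to $\{\pm1\}$ is therefore multiplied by a factor in $[1+\kappa,4]$ at each step, until the orbit enters $K$.
- Suppose that $|y_k|>1/\delta$. Then $\kappa|y_k|/2\le|y_{k+1}|\le|y_k|-1/|y_k|$. So $|y|$ eventually enters $[\kappa/(2\delta),1/\delta]\subset K$.
- Suppose that $0<|y_k|<\delta$. Then $|y_{k+1}|\ge2$, so either $y_{k+1}\in K$ or the second case applies.

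### 5.5 Choice of the Labels

Let the labels $a_j$ be independent and uniformly distributed. By (C2) and the Borel–Cantelli lemma, almost every $x_0$ lies in only finitely many $D_j$. Fix such an $x_0$.

Let $A_j$ be the event that its orbit reaches shell $j$ with $y\in K\setminus E_j$. This event, and the value of $y$, depend only on $a_0,\dots,a_{j-1}$. There is a nonrandom $j_0$ such that, for $j\ge j_0$, on $A_j$ we have $\theta_j=1$ near the current value of $|v|$ and $\operatorname{dist}(y,E_j)>3\ell_j$.

In that situation some $i\in I_j$ satisfies $|y-z_{ji}|\le\ell_j$. With conditional probability $1/6$ we have $a_j\equiv i\pmod 6$. Then $y^+=b(z_{ji})\in E_{j+1}$, and no later event $A_{j'}$ occurs. The probability that more than $m$ of the events $A_j$, $j\ge j_0$, occur is therefore at most $(5/6)^m$.

By Fubini's theorem, there is a choice of labels such that, for almost every $x_0$, only finitely many $A_j$ occur. By (F1)–(F3), the starting points of infinite orbits then form a null set. This proves (b). ∎

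## 6 Null Spaces of Higher Dimension

The following systems on $\mathbb R^4$, in the variables $(u_1,u_2,u_3,v)$, are built on Griewank's example $(u_1^2,u_1u_2)$; see [7] and [12, (7)]:

$$F^A:=\big(u_1^2,\ \ u_2(u_1+v),\ \ u_2^2+u_3^2,\ \ v\big),$$

$$F^B:=\big(u_1^2+u_2v,\ \ u_1u_2,\ \ u_2^2+u_3^2,\ \ v\big).$$

Each has the origin as its only zero, with $N=\{v=0\}$. A direction in $N$ is 2-regular when $u_1u_3\neq0$. Both methods of [12] thus converge from directionally dense starlike domains.

**Theorem 3** *(a) For every $\alpha\in(4/3,2)$, the iteration (1) for $F^A$ converges only from a null set.*

*(b) For every $\alpha\in(1,2)$, there is a nonempty open cone from no point of which the iteration (1) for $F^B$ converges.*

*Proof* In both systems, the first, second, and fourth equations determine the step in $(u_1,u_2,v)$. We show that, unless the iteration breaks down, $u_2$ tends to a nonzero limit.

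(a) The step is

$$u_1^+=\mu u_1,\qquad v^+=-\lambda v,\qquad u_2^+=\frac{\mu u_1+v}{u_1+v}\,u_2 .$$

Exclude the countably many hyperplanes of starting points on which $u_2$ or $v$ vanishes initially, or some numerator or denominator vanishes. The factors multiplying $u_2$ are then nonzero and equal to $1+O(\kappa^k)$. Since $\kappa<1$, their product converges to a nonzero number.

(b) Put $t:=u_1^2/(u_2v)$. For $u_2v\neq0$ and small $|t|$, the step is

$$u_1^+=-\frac{\lambda+2\mu t}{1-2t}\,u_1,\qquad u_2^+=\frac{1-2\mu t}{1-2t}\,u_2,\qquad v^+=-\lambda v .$$

Hence $t^+=-\lambda t+O(t^2)$. On a cone $u_1^2<c|u_2v|$, with $c=c(\alpha)$ small, $t_k$ decays geometrically. The factors multiplying $u_2$ are positive and equal to $1+O(t_k)$, so their product again has a nonzero limit. ∎

Deleting $u_3$ and the third equation gives examples with $\dim N=2$. The origin is then a nonisolated solution, and convergence to it fails in the same way.

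## 7 Application to Nonlinear Complementarity Problems

In [12], the problem $0\le x\perp f(x)\ge0$ is solved through the equations

$$\Psi_i(x):=2x_if_i(x)-\min(0,x_i+f_i(x))^2=0,\qquad i=1,\dots,n .$$

Suppose that $1$ is the only index with $x_i^*=f_i(x^*)=0$. Let $I:=\{i:x_i^*>0\}$ and $M:=f'(x^*)$. Strong regularity in the sense of Robinson [14] then means that $M_{II}$ is nonsingular and

$$m:=M_{11}-M_{1I}M_{II}^{-1}M_{I1}>0 .$$

Although $\Psi$ is not twice differentiable at $x^*$, the failure described in Theorem 2 does not occur under the following conditions.

**Theorem 4** *Let $f''$ be Lipschitz continuous near a strongly regular solution $x^*$ whose only degenerate index is $1$. Suppose that $\nabla f_1(x^*)$ is not a multiple of the first coordinate vector. Then for every $\alpha\in[4/3,2)$, the iteration (1) for $\Psi$ converges with rate $\alpha-1$ from a starlike domain about $x^*$.*

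*Proof* Let $F$ be obtained from $\Psi$ by replacing $\Psi_1$ with $x_1^2+f_1(x)^2$. Then $F''$ is Lipschitz continuous near $x^*$. The steps for $F$ and $\Psi$ agree wherever $x_1+f_1(x)<0$, because there $\Psi_1=-F_1$.

The first row of $F'(x^*)$ vanishes, and the other rows are independent. The null space is spanned by a vector $\bar d$ with $\bar d_1=1$ and $(M\bar d)_1=m$. For $d=x-x^*$, let $v$ consist of the last $n-1$ components of $F'(x^*)d$, and set

$$u:=\frac{d_1+m(Md)_1}{\sqrt{1+m^2}},\qquad s:=\frac{(Md)_1-md_1}{\sqrt{1+m^2}} .$$

The form $s$ vanishes on $N$, so it is a linear function of $v$. It is nonzero by the hypothesis on $\nabla f_1(x^*)$. Thus (2) holds with $q=s^2$, and

$$x_1+f_1(x)=\frac{(1+m)u+(1-m)s}{\sqrt{1+m^2}}+O(\|d\|^2). \tag{11}$$

There is an interval $J\subset(-\infty,-1]$ such that $b_+(J)$ lies in $J$ at a positive distance from its boundary. For $\kappa=1$, take $J=(-\infty,-1]$. For $\kappa<1$, take a short interval centered at the fixed point $-\sqrt{(1+\kappa)/(1-\kappa)}$, where $b_+'=2\kappa-1\in(-1,1)$.

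Choose $y_0$ in a bounded open subinterval of $J$ and $w_0$ in the interior of $W_0$. By Section 4.3, for all small $r$ the iterates for $F$ converge with rate $\lambda$. By Lemma 1 and (5), they keep $y_k\in J$, so $u_k\le-|s_k|$. Since $1+m>|1-m|$, the right-hand side of (11) at the $k$th iterate is at most

$$-c\,r\lambda^k+C(r\lambda^kL_k)^2$$

for some $c>0$. For small $r$ this is negative for all $k$. Hence these iterates are also the iterates for $\Psi$. ∎

For example, the test problem quarquad of [12] satisfies the hypotheses at $x^*=(0,1)$, with $m=4$. We do not know whether the domain in Theorem 4 can always be taken directionally dense.

## A Proof of Lemma 2

Write $b=b_-$. Each $t$ has two preimages $y_1<0<y_2$. Both are increasing functions of $t$, and

$$y_1+y_2=t/\kappa,\qquad y_1y_2=-(1+\kappa)/\kappa .$$

(i) The first identity gives $|b^{-1}(S)|=|S|/\kappa$. For $\kappa>1$, the sum $\sum_k|b^{-k}([-Y,Y])|$ is therefore finite for every $Y$. The claim follows from the Borel–Cantelli lemma.

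(ii) Expansion gives $\omega(b(y))=\omega(y)\big(\kappa^2+(1-\kappa^2)/y^2\big)$. Hence

$$\frac{\omega(b(y))}{\omega(y)\,b'(y)}=\kappa\,\vartheta(y)+(1-\kappa)(1-\vartheta(y)),\qquad \vartheta(y):=\frac{\kappa y^2}{\kappa y^2+1+\kappa}. \tag{12}$$

The identity for $y_1y_2$ shows that $\vartheta(y_1)+\vartheta(y_2)=1$. The values of (12) at the two preimages thus sum to $1$, which is the asserted invariance.

(iii) Suppose that an open interval contains no point of $Z$. All its images are then intervals that avoid $0$.

If $\kappa<1$, then (12) shows that each step multiplies their invariant measure by at least $1/\max(\kappa,1-\kappa)>1$. This is impossible, since the total measure is finite.

If $\kappa=1$, the images also avoid $b^{-1}(0)=\{\pm\sqrt2\}$. They cannot remain in $\{|y|>\sqrt2\}$, where $|b(y)|=|y|-2/|y|$. So infinitely many of them lie in $\{|y|<\sqrt2\}$. But $b'>1$ everywhere and $b'>2$ on this bounded set, so their lengths tend to infinity, a contradiction. ∎

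## References

1. Aaronson, J.: An Introduction to Infinite Ergodic Theory. American Mathematical Society (1997)
2. Adler, R.L., Weiss, B.: The ergodic infinite measure preserving transformation of Boole. Israel Journal of Mathematics **16**, 263–278 (1973)
3. Dallas, M., Pollock, S.: Newton-Anderson at singular points. arXiv:2207.12334 (2022)
4. Fischer, A., Izmailov, A.F., Jelitte, M.: Behavior of Newton-type methods near critical solutions of nonlinear equations with semismooth derivatives. Preprint, Optimization Online (2023)
5. Griewank, A.: Starlike domains of convergence for Newton's method at singularities. Numerische Mathematik **35**, 95–111 (1980)
6. Griewank, A.: Analysis and Modification of Newton's Method at Singularities. Ph.D. thesis, Australian National University (1980)
7. Griewank, A.: On solving nonlinear equations with simple singularities or nearly singular solutions. SIAM Review **27**, 537–563 (1985)
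8. Griewank, A., Osborne, M.R.: Analysis of Newton's method at irregular singularities. SIAM Journal on Numerical Analysis **20**, 747–773 (1983)
9. Izmailov, A.F., Kurennoy, A.S., Solodov, M.V.: Critical solutions of nonlinear equations: local attraction for Newton-type methods. Mathematical Programming **167**, 355–379 (2018)
10. Kelley, C.T., Suresh, R.: A new acceleration method for Newton's method at singular points. SIAM Journal on Numerical Analysis **20**, 1001–1009 (1983)
11. Letac, G.: Which functions preserve Cauchy laws? Proceedings of the American Mathematical Society **67**, 277–286 (1977)
12. Oberlin, C., Wright, S.J.: An accelerated Newton method for equations with semismooth Jacobians and nonlinear complementarity problems: extended version. Optimization Technical Report 06-02, University of Wisconsin-Madison (2006, revised 2007)
13. Pal, S.: Relaxed Newton's method as a family of root-finding methods: dynamics and convergence. arXiv:2603.11591 (2026)
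14. Robinson, S.M.: Strongly regular generalized equations. Mathematics of Operations Research **5**, 43–62 (1980)
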